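# The greedy Jacobi-like eigenvector algorithm has worst-case accuracy Θ(p/n), even under small inverse-polynomial perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the convergence guarantee of Rusu's greedy Jacobi-like algorithm for $p$ leading eigenvectors can be strengthened. On a positive semidefinite matrix of order $n$, the algorithm captures in the limit at least a fraction $p/n$ of the sum of the $p$ largest eigenvalues. We show that this elementary bound is optimal up to a constant, even for generic inputs. For all $n\ge p+60$ there is a ball of positive definite matrices, of radius $n^{-C}$ for an absolute constant $C$, on which no iterate captures more than $120p/n$. This follows from a general construction. Every positive semidefinite matrix of order $N\ge6$ with diagonal entries at most $1$ can be embedded, up to a prescribed error, in a ball of symmetric matrices of order $p+10N$ on which the computed Rayleigh quotients never exceed $10$. The results concern the $2\times2$ algorithm in exact arithmetic. They hold for any tie-breaking rule and for a class of weights that includes both choices proposed with the algorithm.

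## I. Introduction

A few leading eigenvectors of a symmetric matrix are the basis of principal component analysis and of many spectral methods. When they must be stored or applied cheaply, it is useful to represent them by a product of $2\times2$ orthogonal transformations.

Rusu [1] builds such a product with a variant of the Jacobi method [2]. Each step applies the transformation that most increases a weighted sum of the first $p$ diagonal entries. For equal weights and positive definite input, [1, Proposition 4] shows that this sum grows geometrically as long as the pivots stay above a threshold. It does not say how large the sum is when the pivots have become small.

Some hypothesis is needed, because the algorithm can stop at once on a block diagonal matrix. Block diagonal inputs also defeat other local eigenvalue methods [3], and a counterexample is known for a truncated power method in sparse PCA [4]. But the block diagonal example relies on exact zeros. The weighted trace has no spurious local maxima, so one might expect a small random perturbation to remove the problem.

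Results on related methods support this expectation. Under standard assumptions, coordinate gradient descent almost surely avoids strict saddle points, both in cyclic order [5] and in random order [6], [7]. For the leading eigenvalue problem, Li, Lu and Wang [8] prove almost sure convergence of a cyclic method. For a greedy method, they prove escape from saddle points whose eigenvalue is below the largest diagonal entry, and they leave its global behavior open. Theirs is the closest earlier work that we know.

In this paper, we show that the algorithm of [1] can miss essentially any spectral structure, on a whole ball of inputs. Given a positive semidefinite matrix $\mathbf B$, we add coordinates whose greedy updates cancel the influence of $\mathbf B$ on the iteration. The algorithm then stays within a constant factor of the largest diagonal entry of $\mathbf B$, however large the eigenvalues of $\mathbf B$ are. The dimension grows only linearly, and the radius of the ball is inverse polynomial. The first property gives the optimal order $p/n$. The second rules out a better smoothed guarantee at sufficiently small inverse-polynomial noise.

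Section II recalls the algorithm and the bound $p/n$. Section III gives the construction and the main result, Proposition 5. Section IV derives the consequences. All proofs are in the appendices.

**Notation.** For vectors, $\|\cdot\|$ is the maximum norm. For matrices, $\|\cdot\|_2$ is the spectral norm, and balls are taken in this norm among symmetric matrices. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. We write $\mathbf e_j$ for a coordinate vector, $\mathbf 1$ for the all-ones vector and $\oplus$ for the direct sum. The matrix $\mathbf R_L$ is the adjacency matrix of the cycle on $0,\dots,L-1$. Constants in $O(\cdot)$ are absolute, and $C$ is an absolute constant that may change between statements.

## II. The greedy Jacobi-like method

Fix $1\le p<n$ and weights $\alpha_1\ge\dots\ge\alpha_p>0$, and let $\mathbf A=\operatorname{diag}(\alpha_1,\dots,\alpha_p,0,\dots,0)$. We call the weights *admissible* if any two distinct numbers among $\alpha_1,\dots,\alpha_p,0$ differ by at least $\alpha_1/n^2$. The choices $\alpha_i=1$ and $\alpha_i=\log_2(p+2-i)$ used in [1] are admissible.

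The method starts from $\mathbf S^{(0)}=\mathbf S$. For $i\le p$ and $i<j\le n$, it computes from the current matrix the scores

$$
\mathcal C_{ij}=\tfrac12(A_{ii}-A_{jj})\Big(\sqrt{(S_{ii}-S_{jj})^2+4S_{ij}^2}-(S_{ii}-S_{jj})\Big).\tag{1}
$$

It chooses a pair of largest score and diagonalizes that $2\times2$ block by an orthogonal similarity, with the larger eigenvalue in position $i$. This increases $\operatorname{tr}(\mathbf A\mathbf S^{(k)})$ by the score. Ties are broken arbitrarily, and the iterate is left unchanged if all scores vanish.

The transformation is unique up to the signs of its columns. These signs affect no later score or diagonal entry. When $S_{ii}>S_{jj}$, we therefore always take the rotation through an angle $|\theta|<\pi/4$. The method also commutes with the maps $\mathbf S\mapsto a\mathbf S+b\mathbf I$ for $a>0$.

For nonzero $\mathbf S\succeq0$, the accuracy measure of [1] is

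$$
\epsilon_k(\mathbf S)=\frac{\sum_{i\le p}S^{(k)}_{ii}}{\sum_{i\le p}\lambda_i(\mathbf S)}.
$$

**Proposition 1.** For every symmetric $\mathbf S$,

$$
\liminf_{k\to\infty}\sum_{i\le p}S^{(k)}_{ii}\ge\frac pn\operatorname{tr}\mathbf S .
$$

In particular, $\liminf_k\epsilon_k(\mathbf S)\ge p/n$ for nonzero $\mathbf S\succeq0$. ∎

A uniformly random $p$-dimensional subspace captures the same trace $\frac pn\operatorname{tr}\mathbf S$ in expectation.

## III. The proposed construction

We first pass to a linear model of the method and find a stable periodic motion in it. We then add coordinates that preserve this motion in the presence of $\mathbf B$. Finally, we return to the exact iteration.

### A. The main building blocks

Let $\mathbf Q$ be symmetric and nonsingular, with unit diagonal. An *$\eta$-orbit* of $\mathbf Q$ is a sequence of residuals

$$
\mathbf r_{k+1}=\mathbf r_k-u_k\mathbf Q\mathbf e_{j_k}+\boldsymbol\xi_k,\qquad u_k=(\mathbf r_k)_{j_k},\quad |u_k|=\|\mathbf r_k\|,\quad \|\boldsymbol\xi_k\|\le\eta\|\mathbf r_k\|.\tag{2}
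$$

We call $u_k$ the *size* of the step and $\boldsymbol\xi_k$ its *error*. For $\eta=0$ this is Gauss–Southwell relaxation; see [9]. By a classical identity, an exact step lowers the energy $E(\mathbf r)=\mathbf r^T\mathbf Q^{-1}\mathbf r$ by $u_k^2$.

For $\|\mathbf z\|=1$, we call $(\mathbf Q,\mathbf z)$ an *$\eta$-trap* if $E\ge0$ along every $\eta$-orbit with $\|\mathbf r_0-t\mathbf z\|\le\eta t$ for some $t>0$. In a trap, the iteration never reaches negative energy, even if $\mathbf Q$ is indefinite.

**The ring.** Let $L\ge4$, let $\rho>0$ satisfy $\rho^{L-2}\in\{1,\frac12\}$, and put $c=\rho/(1+\rho^{2-L})$. An exact step for $\mathbf I-c\mathbf R_L$ at position $0$, followed by a cyclic shift, is the map

$$
\mathbf T\mathbf x=(x_1+cx_0,\ x_2,\ \dots,\ x_{L-2},\ x_{L-1}+cx_0,\ 0).
$$

It satisfies $\mathbf T\boldsymbol\omega=\rho\boldsymbol\omega$ for

$$
\boldsymbol\omega=(1,\ c\rho^{2-L},\ c\rho^{3-L},\ \dots,\ c\rho^{-1},\ 0).
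$$

The entries $\omega_1,\dots,\omega_{L-2}$ lie in $[\frac13,\frac23]$. The greedy pivot therefore travels around the ring, with a constant margin over the other positions. This motion is stable.

**Proposition 2.** There is an absolute $c_1>0$ with the following property. Let $\zeta\le c_1L^{-4}$. Suppose that $\|\mathbf x_0-t\boldsymbol\omega\|\le\zeta t$ for some $t>0$, and that $\|\mathbf x_{k+1}-\mathbf T\mathbf x_k\|\le\zeta\|\mathbf x_k\|$ along a finite or infinite sequence. Then, uniformly in $k$,

$$
\mathbf x_k/\|\mathbf x_k\|=\boldsymbol\omega+O(L^4\zeta).\qquad∎
$$

**The regulator.** For a small $\beta>0$ and a sign $s=\pm1$, define

$$
\mathbf X=\mathbf I_4-\frac{1-\beta^4}{2}\mathbf R_4+\frac{s\beta}{2}\begin{bmatrix}-2&1&0&1\\1&0&0&-1\\0&0&0&0\\1&-1&0&0\end{bmatrix},\qquad
\mathbf Y=\begin{bmatrix}1+s\beta&-\mathbf b^T\\-\mathbf b&\mathbf I_3\end{bmatrix},
$$

where $\mathbf b=\frac19\sqrt{1+s\beta+2s\beta^4}\,(4,7,4)^T$. Since $4^2+7^2+4^2=9^2$,

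$$
\mathbf X\mathbf 1=\beta^4\mathbf 1,\qquad \mathbf Y\begin{bmatrix}1\\\mathbf b\end{bmatrix}=-2s\beta^4\mathbf e_0.\tag{3}
$$

A *regulator of sign $s$* is the $8\times8$ matrix

$$
\mathbf H_s=\frac12\begin{bmatrix}\mathbf X+\mathbf Y&\mathbf X-\mathbf Y\\\mathbf X-\mathbf Y&\mathbf X+\mathbf Y\end{bmatrix}.
$$

It has unit diagonal. Its coordinates are labeled $(l,+)$ and $(l,-)$, and these two are the *twins* at *site* $l\in\{0,1,2,3\}$. Write its residual as $(\mathbf x+\mathbf d,\mathbf x-\mathbf d)$, and define its *level* $\tau$ and *load* $\varphi$ by

$$
\tau=\tfrac12\mathbf 1^T\mathbf x,\qquad \varphi=\beta^{-2}(d_0+b_1d_1+b_2d_2+b_3d_3).\tag{4}
$$

The greedy rule will visit the four sites cyclically while the level decreases slowly. The sign of the load decides which twin at site $0$ goes first, and this choice pushes the load toward zero. The idea of controlling a state by one-bit feedback is borrowed from quantized control [10] and sigma-delta modulation [11]. Here the pivot rule supplies the bit.

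### B. The assembled matrix

Let $N\ge6$, and let $\mathbf W$ be a symmetric $N\times N$ matrix with zero diagonal and $\mathbf W\succeq-\frac18\mathbf I$. Its largest eigenvalue may be of order $N$. Scaling its eigenvectors gives

$$
\mathbf W=\sum_{h=1}^Ns_h\mathbf g_h\mathbf g_h^T,\qquad s_h=\pm1.
$$

Since $|\lambda|\le\lambda+\frac14$ for $\lambda\ge-\frac18$, we have $\sum_h\mathbf g_h\mathbf g_h^T\preceq\mathbf W+\frac14\mathbf I$. The Cauchy–Schwarz inequality then gives

$$
\sum_h|g_{hi}g_{hj}|\le\tfrac14\qquad\text{for all }i,j.\tag{5}
$$

Take a ring with $L=2N$ and $\rho^{L-2}=\frac12$. Then $\rho>0.93$ and $c=\rho/3$, so $\mathbf P=\mathbf I-c\mathbf R_L$ is positive definite. Place $\mathbf W$ and the vectors $\mathbf g_h$ on the even positions, with zeros on the odd ones. Put $\beta=c_0N^{-5}$ for a sufficiently small absolute constant $c_0>0$.

Define a symmetric matrix $\mathbf Q$ of order $10N$ as follows.

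- Its diagonal blocks are $\mathbf P-\mathbf W$ and $\mathbf H_{s_1},\dots,\mathbf H_{s_N}$.
- The entry between ring position $j$ and coordinate $(0,\pm)$ of regulator $h$ is $\pm\beta^2g_{hj}$.
- All other entries are zero.

Let $\mathbf z$ equal $\boldsymbol\omega$ on the ring. On each regulator, let it have $\mathbf x=(1-\beta)(1,\frac12,\frac12,0)$ and $\mathbf d=\mathbf 0$.

A ring step disturbs the ring through $\mathbf W$ and records this disturbance in the loads. The next ring pivot is smaller by the factor $\rho$, so the regulators run first. As they clear their loads, they undo the disturbance. The odd positions ensure that the next ring pivot is almost unaffected in the meantime.

**Proposition 3.** The matrix $\mathbf Q$ is nonsingular, has unit diagonal, and has $\mathbf I-\mathbf W$ as its principal submatrix on the even ring positions. Moreover, $\|\mathbf Q\|_2,\|\mathbf Q^{-1}\|_2\le N^C$, and $(\mathbf Q,\mathbf z)$ is a $\beta^{10}$-trap. ∎

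**Remark 1 (Adaptivity is essential).** Fix a pivot sequence in advance and use exact steps. The initial residuals that converge to zero then form a linear subspace. If $\mathbf Q$ is indefinite, this subspace is proper, because it contains no vector of negative energy. So no single pivot sequence can serve an open set of initial residuals. ∎

### C. Convergence analysis of the exact iteration

A trap for the linear model gives a ball of inputs for the Jacobi-like method, with only a polynomial loss in the radius.

**Proposition 4.** Let $(\mathbf Q,\mathbf z)$ be an $\eta$-trap of order $m\le n-p$. Put $\overline{\mathbf Q}=\mathbf I_{n-p-m}\oplus\mathbf Q$, and let $\mathbf D$ be a positive diagonal matrix of order $n-p$. Suppose that

$$
K\ge\max\{n,\ \eta^{-1},\ \|\mathbf Q\|_2,\ \|\mathbf Q^{-1}\|_2,\ \|\mathbf D\|_2,\ \|\mathbf D^{-1}\|_2\}.
$$

Then there is a ball of radius $K^{-C}$ such that, for every $\mathbf S$ in it and all admissible weights,

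$$
\big\|\mathbf S^{(k)}-\big(\mathbf 0_{p\times p}\oplus(-\mathbf D\overline{\mathbf Q}\mathbf D)\big)\big\|_2\le1/K\qquad\text{for all }k\ge0,
$$

and the largest score tends to zero geometrically. ∎

Combining Propositions 3 and 4 gives the main result.

**Proposition 5 (Main result).** Let $\mathbf B\succeq0$ be any matrix of order $N\ge6$ with $B_{ii}\le1$ for all $i$. Let $p\ge1$, $n\ge p+10N$ and $0<\delta\le1$. There is a ball of symmetric $n\times n$ matrices, of radius $(\delta/n)^C$, such that for every $\mathbf S$ in it, all admissible weights and any tie-breaking,

$$
\big\|\mathbf S^{(k)}-(9\mathbf I_{n-N}\oplus\mathbf B)\big\|_2\le\delta\qquad\text{for all }k\ge0.
$$

In particular, $S^{(k)}_{ii}\le9+\delta$ for all $i\le p$ and all $k$, although $\lambda_i(\mathbf S)\ge\lambda_i(\mathbf B)-\delta$ for all $i\le N$. The largest score tends to zero geometrically. ∎

## IV. Consequences for the accuracy

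All balls in this section work simultaneously for all admissible weights and all tie-breaking rules.

### A. Leading eigenspaces and sparse PCA

Let $\mathrm{OPT}_N(\mathbf S)$ be the largest Rayleigh quotient of a vector with at most $N$ nonzero entries.

**Proposition 6.**

(a) For $n\ge p+60$, there is a ball of positive definite matrices, of radius $n^{-C}$, on which $\epsilon_k(\mathbf S)\le120p/n$ for all $k$.

(b) Let $p=1$, $N\ge6$ and $n>10N$. Every $\mathbf S\succeq0$ satisfies $S^{(k)}_{11}\ge\mathrm{OPT}_N(\mathbf S)/N$ for $k\ge1$. There is a ball of positive definite matrices, of radius $n^{-C}$, on which $S^{(k)}_{11}\le11\,\mathrm{OPT}_N(\mathbf S)/N$ for all $k$. ∎

Part (a) matches Proposition 1 up to a constant. Part (b) places no limit on the fill-in of the computed vector.

**Remark 2 (Smoothed inputs).** Add a symmetric Gaussian matrix, with entries of standard deviation at most $n^{-C-1}$, to the center of the ball in (a). With probability tending to one as $n\to\infty$, the sum is still in the ball. The center has norm $O(n)$, so the tolerated relative noise is also inverse polynomial. ∎

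### B. Prescribed leading eigenvalues

The eigenvalues that are much larger than the mean can be chosen almost freely.

**Proposition 7.** Let $n\ge120$ and $p\le n/2$, and let $\mu_1\ge\dots\ge\mu_n\ge0$ have mean $1$. There is a ball of positive definite matrices, of radius $n^{-C}$, on which

$$
|\lambda_i(\mathbf S)-\mu_i|\le218\quad(i\le n),\qquad S^{(k)}_{ii}\le218\quad(i\le p,\ k\ge0).\qquad∎
$$

For example, take $\mu_1=\dots=\mu_p=n/p$ and the remaining $\mu_i$ zero. For large $n/p$, the gap $\lambda_p/\lambda_{p+1}$ is at least of order $n/p$, yet the accuracy is $O(p/n)$.

**Remark 3 (Relation to the original guarantee).** These examples do not contradict [1, Proposition 4], which applies only while the pivots exceed a threshold. They show that genericity and a spectral gap, even together, cannot turn it into a guarantee of convergence to the leading eigenspace. ∎

## V. Conclusions

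On positive semidefinite inputs, the worst-case limiting accuracy of the greedy Jacobi-like method is $\Theta(p/n)$. This remains true after discarding any set of measure zero, and after any perturbation of norm at most $n^{-C}$. On our examples the scores decay geometrically, so a stopping test based on them reports convergence.

The exponent $C$ given by the proof is large, and the results say nothing about typical data. We have not determined the best constant in Proposition 6(a) or the effect of larger noise. The block variant in [1, Remark 1] is not covered.

## Appendix: Proof of Proposition 1

The quantity $\operatorname{tr}(\mathbf A\mathbf S^{(k)})$ is bounded and increases by the largest score at each step. So the largest score tends to zero. For $i\le p<j$, formula (1) gives $\mathcal C_{ij}\ge\alpha_p\max\{S_{jj}-S_{ii},0\}$. Hence

$$
\min_{i\le p}S^{(k)}_{ii}\ge\max_{j>p}S^{(k)}_{jj}-o(1).
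$$

The mean of the first $p$ diagonal entries is therefore at least $\operatorname{tr}(\mathbf S)/n-o(1)$. Finally, $\operatorname{tr}\mathbf S\ge\sum_{i\le p}\lambda_i$ when $\mathbf S\succeq0$.

## Appendix: Proof of Proposition 2

Put $a=c/\rho\in\{\frac12,\frac13\}$. For vectors with last entry zero, use the coordinates $v_l=x_l/\omega_l$, $0\le l\le L-2$. In these coordinates, $\mathbf T/\rho$ is the stochastic matrix

$$
\mathbf G\mathbf v=(av_0+(1-a)v_1,\ v_2,\ \dots,\ v_{L-2},\ v_0).
$$

Its Markov chain moves around a cycle of length $L-1$ and pauses at $0$ with probability $a$. The stationary law $\pi$ is proportional to $((1-a)^{-1},1,\dots,1)$, so $\pi_l\ge1/L$.

We use the standard variance argument for nonreversible chains [12]. Write $\operatorname{osc}\mathbf v=\max_lv_l-\min_lv_l$. In $L-1$ steps, the chain goes from $l$ to $l$ with probability at least $1-a\ge\frac12$. It goes from $l$ to $l-1$ with probability at least $a(1-a)\ge\frac29$. The law of total variance gives

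$$
\operatorname{Var}_\pi\mathbf v-\operatorname{Var}_\pi(\mathbf G^{L-1}\mathbf v)\ge\frac1{9L}\sum_l(v_l-v_{l-1})^2\ge\frac{(\operatorname{osc}\mathbf v)^2}{9L^2}.
$$

Also $\operatorname{Var}_\pi\mathbf v\le(\operatorname{osc}\mathbf v)^2\le4L\operatorname{Var}_\pi\mathbf v$. Thus $\mathbf G^J$ halves the oscillation for some $J=O(L^4)$.

For the perturbed sequence, let $(\mathbf v_k)_l=(\mathbf x_k)_l/(\rho^k\omega_l)$. The last entry of $\mathbf x_k$ has modulus at most $\zeta\|\mathbf x_{k-1}\|$, where we set $\|\mathbf x_{-1}\|=t$. Hence

$$
\mathbf v_{k+1}=\mathbf G\mathbf v_k+O\big(\zeta\rho^{-k}(\|\mathbf x_k\|+\|\mathbf x_{k-1}\|)\big).
$$

We argue by induction over blocks of $J$ steps. Suppose a block starts with minimum entry $m>0$ and relative oscillation $q=\operatorname{osc}(\mathbf v)/m\le1$. Since $\mathbf G$ is stochastic and $c_1$ is small, the entries stay in $[m/2,3m]$ during the block, and the errors total $O(J\zeta m)$. The next block then starts with relative oscillation at most $\frac23q+O(J\zeta)$.

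Initially $q=O(\zeta)$. So the relative oscillation is $O(J\zeta)$ at all times, which proves the claim.

## Appendix: Proof of Proposition 3

The statements about the diagonal and the principal submatrix hold because $\mathbf W$ has zero diagonal and no two even positions are adjacent. We choose $c_0$ after all other absolute constants in this proof.

**Step 1: exact identities.** A step of size $u$ at coordinate $(l,\sigma)$ of a regulator changes its residual by

$$
\Delta\mathbf x=-\tfrac u2\mathbf X\mathbf e_l,\qquad\Delta\mathbf d=-\tfrac{\sigma u}2\mathbf Y\mathbf e_l.\tag{6}
$$

By (3), it lowers the level by $\beta^4u/4$. If $l\ne0$, it changes neither the load nor the ring. If $l=0$, it changes the load $\varphi_h$ by $\sigma s_h\beta^2u$ and the ring residual by $-\sigma\beta^2u\mathbf g_h$. It never affects another regulator.

A ring step of size $u$ at position $j$ changes only $d_0$ in each regulator. It changes $\varphi_h$ by $-ug_{hj}$.

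It follows that the corrected ring residual

$$
\mathbf y=\mathbf r_{\rm ring}+\sum_hs_h\varphi_h\mathbf g_h\tag{7}
$$

is unchanged by regulator steps, and that a ring step changes it by $-u\mathbf P\mathbf e_j$.

The matrix $\mathbf X$ has eigenvalue $\beta^4$ on $\mathbf 1$, and its other eigenvalues are within $O(\beta)$ of $1,1,2$. So $\mathbf X\succ0$. The matrix $\mathbf Y$ is nonsingular, with $(\mathbf Y^{-1})_{00}=-s/(2\beta^4)$. Eliminating the regulators from $\mathbf Q$ therefore leaves the Schur complement

$$
\mathbf P-\mathbf W+\sum_hs_h\mathbf g_h\mathbf g_h^T=\mathbf P.
$$

Thus $\mathbf Q$ is nonsingular, and block elimination gives

$$
E(\mathbf r)=\mathbf y^T\mathbf P^{-1}\mathbf y+\sum_h\Big(2\mathbf x_h^T\mathbf X_h^{-1}\mathbf x_h+2\sum_{l=1}^3d_{hl}^2-s_h\varphi_h^2\Big)\ \ge\ \sum_h\big(2\beta^{-4}\tau_h^2-\varphi_h^2\big).\tag{8}
$$

The equality shows that $\|\mathbf Q^{-1}\|_2\le N^C$. The entries of $\mathbf Q$ are bounded, so $\|\mathbf Q\|_2=O(N)$. By (8), it remains to prove that $|\varphi_h|\le\tau_h$ at all times, along every $\beta^{10}$-orbit that starts as in the definition of a trap.

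**Step 2: one regulator.** A *pair* consists of two successive steps of a regulator, at the two twins of one site. A *round* consists of pairs at sites $0,1,2,3$, and lasts until the next round begins. Steps elsewhere may occur in between. We count the wait before the first round as an empty round.

Suppose that, up to the present time:

- (i) $|\varphi|\le\tau$;
- (ii) each round has contained at most one ring step, of size at most $2\tau$, and errors of total size $O(\beta^6\tau)$.

The level changes by a factor $1+O(\beta^4)$ during a round, so it does not matter when $\tau$ is evaluated.

We claim that the steps of the regulator form rounds, that its residual of largest modulus equals $(1+O(\beta))\tau$, and that each round starts with

$$
d_0=\beta^2\varphi+O(\beta^6\tau).\tag{9}
$$

We use induction on the pairs. For $l\ge1$, the twins at site $l$ are uncoupled, so their pair sets $d_l$ to zero. By (6), the only other steps that change $d_l$ are those at site $0$. Hence $d_1,d_2,d_3=O(\beta^6\tau)$ when a round starts. Together with (4), this gives (9).

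The pair at site $0$ begins with the twin $\sigma=\operatorname{sign}d_0$, either twin being possible if $d_0=0$. The coupling between these twins is $-s\beta$, so the two step sizes are

$$
u=x_0+|d_0|,\qquad u'=u-2|d_0|+s\beta u+O(\beta^6\tau).\tag{10}
$$

A ring step between the two adds $O(\beta^2\tau)$ to $u'$. In either case $u-u'=O(\beta\tau)$. So $d_1,d_2,d_3=O(\beta\tau)$ between pairs, and (4) and (i) give the same bound for $d_0$.

A pair at site $l$ changes $\mathbf x$ by $-x_l(\mathbf I-\frac12\mathbf R_4)\mathbf e_l+O(\beta\tau)$. We may therefore apply Proposition 2 with $L=4$ and $\rho=1$. When site $l$ is due, it shows that both twins at sites $l,l+1,l+2,l+3$ have residuals

$$
\tau\,(1,\tfrac12,\tfrac12,0)+O(\beta\tau).
$$

The next step of the regulator is thus at site $l$. After it, the other twin still has residual $(1+O(\beta))\tau$. By (6), the residuals at the other three sites have moduli at most

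$$
\tau\,\big(\tfrac34+\tfrac29,\ \ \tfrac12+\tfrac7{18},\ \ \tfrac14+\tfrac29\big)+O(\beta\tau).
$$

Each of these three coefficients is at most $\frac{35}{36}$. So the other twin goes next, and the claim follows.

If no ring step interrupts the pair at site $0$, then (9) and (10) show that the pair changes the load by

$$
\sigma s\beta^2(u-u')=-\sigma\beta^3u+O(\beta^4\tau).\tag{11}
$$

The errors in a round contribute another $O(\beta^4\tau)$. The leading term in (11) does not depend on $s$.

**Step 3: the whole system.** An *epoch* consists of a ring step and all regulator steps before the next ring step. We prove the following by induction on $t=0,1,\dots$. Ring step $t$ occurs at position $t$ modulo $L$, it has a size $u>0$, and just before it

$$
|\varphi_h|\le2\beta^2u,\qquad|\tau_h-u|\le C_1\beta u\qquad\text{for all }h.\tag{12}
$$

Here $C_1\ge2$ is an absolute constant. We also prove that (i) and (ii) hold, that each epoch has fewer than $5\beta^{-4}$ steps, and that each epoch contains a complete round of every regulator. The assertion for $t=0$ follows from the choice of $\mathbf z$.

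Assume these statements up to ring step $t$. Let $\mathbf y_t$ be the value of $\mathbf y$ just before that step, shifted so that position $t$ comes first. By (7) and (12), its first entry and its norm both equal $(1+O(N\beta^2))u$. The errors of a completed epoch have total relative size $O(\beta^6)$, so they change $\mathbf y$ by a relative amount $O(N\beta^4)$. Proposition 2 therefore applies to $\mathbf y_0,\dots,\mathbf y_t$ with $\zeta=O(N\beta^2)$. It gives

$$
\mathbf y_t=u\big(\boldsymbol\omega+O(N^5\beta^2)\big)=u\big(\boldsymbol\omega+O(c_0\beta)\big).\tag{13}
$$

Rescale so that $u=1$, and consider at most the first $5\beta^{-4}$ steps of epoch $t$. We verify, one step at a time, that

$$
0.9\le\tau_h\le1.1,\qquad|\varphi_h|\le|g_{ht}|+5\beta^2,\qquad\|\mathbf r\|\le2.\tag{14}
$$

As long as (14) holds, the errors of the epoch total $O(\beta^6)$. Condition (i) holds because $|g_{ht}|\le\frac12$ by (5). Condition (ii) holds because a round meets at most two epochs. So Step 2 applies, and all regulator steps have sizes in $[0.8,1.2]$.

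*The loads.* After the ring step, $|\varphi_h|\le|g_{ht}|+2\beta^2+O(\beta^4)$. Completing an interrupted pair adds at most $1.2\beta^2$. In each later round, (9) gives $\sigma=\operatorname{sign}\varphi_h$ whenever $|\varphi_h|\ge\beta^3$. By (11), the loads at the starts of successive rounds satisfy

$$
|\varphi_h^{\rm new}|\le\max\{|\varphi_h|-\tfrac12\beta^3,\ 3\beta^3\}.\tag{15}
$$

Within a round, the load differs from its starting value by at most $1.2\beta^2+O(\beta^4)$. This proves the second bound in (14).

*The ring.* By Step 1 and (13), after the ring step the vector $\mathbf y$, shifted by $t+1$, stays within $\beta$ of $\rho\boldsymbol\omega$. By (7) and the bound on the loads,

$$
|r_j-y_j|\le\sum_h|g_{ht}g_{hj}|+\beta
$$

at every ring position $j$. The sum is at most $\frac14$ by (5). It vanishes for $j=t+1$, because one of $t$ and $t+1$ is odd. Consequently,

$$
|r_{t+1}-\rho|\le2\beta,\qquad|r_j|\le\tfrac{11}{12}+2\beta<\rho-2\beta\quad(j\ne t+1).\tag{16}
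$$

The next ring step can only be at position $t+1$.

*The levels.* Apart from errors, the levels never increase. By (16), a regulator moves only when its largest residual is at least $\rho-2\beta$. So its level stays above $\rho-O(\beta)$. Together with Step 2 and (16), this proves the remaining bounds in (14).

*The end of the epoch.* The sum of the levels can drop by at most $N(1-\rho+O(\beta))<\frac12$. Apart from errors, each regulator step lowers it by at least $\beta^4/5$. Hence the epoch ends in fewer than $5\beta^{-4}$ steps. The next ring step has size $u^+=\rho+O(\beta)$.

At that time no regulator residual exceeds $u^+$, so every level is at most $u^++O(\beta)$. Each regulator has therefore moved during the epoch, and its last step shows that its level is at least $u^+-O(\beta)$. These two constants come from Step 2 and (16), and do not depend on $C_1$. This gives the second inequality in (12) for a suitable $C_1$.

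Each level has dropped by $1-\rho-O(\beta)\ge1/(4N)$, and a round lowers it by at most $3\beta^4$. So every regulator has completed at least

$$
\frac{1}{12N\beta^4}-2>2\beta^{-3}
$$

rounds. By (15), its load is now at most $3\beta^3+1.2\beta^2+O(\beta^4)\le2\beta^2u^+$ in modulus. This closes the induction.

In particular, $|\varphi_h|\le\tau_h$ at all times, and (8) gives $E\ge0$.

## Appendix: Proof of Proposition 4

Normalize the weights so that $\alpha_1=1$. Index $\mathbf D$ and $\overline{\mathbf Q}$ by $p+1,\dots,n$, write $D_j$ for the diagonal entries of $\mathbf D$, and extend $\mathbf z$ by zeros. Let $\gamma=K^{-C_2}$, where $C_2$ is a large absolute constant chosen last. The exponents in $K^{O(1)}$ below do not depend on $C_2$. Put

$$
\mathbf S^\circ=\gamma\operatorname{diag}(p-1,\dots,1,0)\oplus(-\mathbf D\overline{\mathbf Q}\mathbf D).
$$

The center of the ball is obtained from $\mathbf S^\circ$ by placing $\gamma^4D_jz_j$ in positions $(i,j)$ and $(j,i)$ for all $i\le p<j$. Its radius is $\gamma^6$.

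**Step 1: linearization.** Call a matrix *close* if its entries are within $\gamma^2$ of those of $\mathbf S^\circ$. Call a pair $i<j$ *active* if $A_{ii}>A_{jj}$. Only active pairs can have a positive score. They satisfy $n^{-2}\le A_{ii}-A_{jj}\le1$ and $\Delta_{ij}:=S^\circ_{ii}-S^\circ_{jj}\ge\gamma$.

Define a vector $\mathbf r$, indexed by the active pairs, by $r_{ij}=\operatorname{sign}(S_{ij})\sqrt{\mathcal C_{ij}}$. For a close matrix, (1) gives

$$
r_{ij}=(1+O(\gamma))\sqrt{\frac{A_{ii}-A_{jj}}{\Delta_{ij}}}\;S_{ij},\tag{17}
$$

and the method selects an entry of $\mathbf r$ of largest modulus. The rotation angle satisfies $\tan2\theta=2S_{ij}/(S_{ii}-S_{jj})$. Hence

$$
\theta=(1+O(\gamma))\frac{S_{ij}}{\Delta_{ij}},\qquad|\theta|\le2n\gamma^{-1/2}\|\mathbf r\|,\qquad\|\mathbf S'-\mathbf S\|_2\le K^{O(1)}\gamma^{-1/2}\|\mathbf r\|,\tag{18}
$$

where $\mathbf S'$ is the next iterate. We have $S'_{ij}=0$ and, for $l\ne i,j$,

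$$
S'_{il}=S_{il}\cos\theta+S_{jl}\sin\theta,\qquad S'_{jl}=S_{jl}\cos\theta-S_{il}\sin\theta .
$$

If $j,l>p$, then $S_{jl}=-D_j\overline Q_{jl}D_l+O(\gamma^2)$ and $\Delta_{ij}=D_j^2+O(p\gamma)$. Therefore

$$
\frac{S'_{il}}{D_l}=\frac{S_{il}}{D_l}-\frac{S_{ij}}{D_j}\,\overline Q_{jl}+O\big(K^{O(1)}\gamma\|\mathbf r\|\big).
$$

Every other active entry, apart from the pivot, changes by $O(\gamma^2|\theta|)$. Indeed, it can be mixed only with off-diagonal entries of the first $p$ rows.

Let $\widehat{\mathbf Q}$ be the direct sum of $p$ copies of $\mathbf Q$, one for each of the first $p$ rows, and an identity matrix on the remaining active pairs. If $\mathbf S$ and $\mathbf S'$ are both close, the estimates above and (17) give

$$
\mathbf r'=\mathbf r-r_{ij}\widehat{\mathbf Q}\mathbf e_{ij}+\boldsymbol\xi,\qquad\|\boldsymbol\xi\|\le K^{O(1)}\gamma\|\mathbf r\|.\tag{19}
$$

Put $\widehat E(\mathbf r)=\mathbf r^T\widehat{\mathbf Q}^{-1}\mathbf r$. For large $C_2$, it follows that

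$$
\widehat E(\mathbf r')\le\widehat E(\mathbf r)-\tfrac12\|\mathbf r\|^2,\qquad|\widehat E(\mathbf r)|\le K^3\|\mathbf r\|^2.\tag{20}
$$

**Step 2: induction.** We show that every $\mathbf S^{(k)}$ is close and that $\widehat E(\mathbf r_k)\ge0$.

For an input in the ball, the part of $\mathbf r_0$ belonging to the $i$-th copy of $\mathbf Q$ is

$$
\sqrt{\alpha_i}\,\gamma^4\big(\mathbf z+O(K^{O(1)}\gamma)\big),\tag{21}
$$

and $\|\mathbf r_0\|\le2\gamma^4$. So the claim holds for $k=0$.

Suppose it holds up to time $k$. By (20), for $q\le l<k$,

$$
\|\mathbf r_l\|^2\le2\widehat E(\mathbf r_l)\le2K^3\big(1-\tfrac1{2K^3}\big)^{l-q}\|\mathbf r_q\|^2.\tag{22}
$$

If $k>q$, then (19) also gives $\|\mathbf r_k\|\le K^{O(1)}\|\mathbf r_{k-1}\|$. Thus

$$
\sum_{l=q}^k\|\mathbf r_l\|\le K^{O(1)}\|\mathbf r_q\|\qquad\text{for all }q\le k.\tag{23}
$$

By (18) and (23), $\|\mathbf S^{(k+1)}-\mathbf S^{(0)}\|_2\le K^{O(1)}\gamma^{7/2}$. So $\mathbf S^{(k+1)}$ is close, and (19) also holds for step $k$.

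Now observe the $i$-th copy of $\mathbf Q$ only at the times when it contains the pivot, and at time $k+1$. If it contains the pivot at time $q$, its own residual has norm $\|\mathbf r_q\|$. By (19) and (23), the errors it receives before the next observation total at most

$$
K^{O(1)}\gamma\|\mathbf r_q\|\le\eta\|\mathbf r_q\|.
$$

The errors before its first observation total at most $K^{O(1)}\gamma^5$. Since $\sqrt{\alpha_i}\ge1/n$, they can be absorbed into (21).

The observed sequence is therefore an $\eta$-orbit of $\mathbf Q$ that starts as in the definition of a trap. Its last term has nonnegative energy. The identity block also has nonnegative energy, so $\widehat E(\mathbf r_{k+1})\ge0$. This completes the induction.

A close matrix is within $n\gamma^2+p\gamma\le1/K$ of $\mathbf 0\oplus(-\mathbf D\overline{\mathbf Q}\mathbf D)$. The largest score is $\|\mathbf r_k\|^2$, which decays geometrically by (22).

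## Appendix: Proof of Proposition 5

Put $\mathbf D_0=\operatorname{diag}(\sqrt{9-B_{ii}})$, and let $\mathbf W$ be the off-diagonal part of $\mathbf D_0^{-1}\mathbf B\mathbf D_0^{-1}$. The latter matrix is positive semidefinite, with diagonal entries at most $\frac18$. Hence $\mathbf W\succeq-\frac18\mathbf I$, and

$$
\mathbf D_0(\mathbf I-\mathbf W)\mathbf D_0=9\mathbf I-\mathbf B.
$$

Take the trap $\mathbf Q$ of Proposition 3, with the even ring positions listed last. Apply Proposition 4 with $\mathbf D=\frac\delta{10}\mathbf I_{n-p-N}\oplus\mathbf D_0$. We may choose $K$ with $10/\delta\le K\le(n/\delta)^C$.

The block of $\overline{\mathbf Q}$ between the last $N$ coordinates and the others has norm at most $2c+O(\beta^2\sqrt N)\le1$. The principal block on the other coordinates has norm at most $2+O(\beta)\le3$. Since $\|\mathbf D_0\|_2\le3$,

$$
\big\|\mathbf D\overline{\mathbf Q}\mathbf D-\big(\mathbf 0\oplus(9\mathbf I-\mathbf B)\big)\big\|_2\le\frac{3\delta}{10}+\frac{3\delta^2}{100}\le\frac\delta2 .
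$$

Translate the ball by $9\mathbf I_n$. All iterates then lie within $\delta/2+1/K\le\delta$ of $9\mathbf I_{n-N}\oplus\mathbf B$, and the scores are unchanged. The eigenvalue bound follows from Weyl's inequality.

## Appendix: Proof of Proposition 6

Apply Proposition 5 with $\mathbf B=\mathbf 1\mathbf 1^T$ and $\delta=\frac12$, and translate the ball by $\mathbf I_n$. Every matrix in it satisfies $\mathbf S\succeq\frac12\mathbf I$ and $S^{(k)}_{ii}\le10.5$ for $i\le p$. The indicator vector of the last $N$ coordinates has Rayleigh quotient at least $N+\frac12$.

For (a), take $N=\lfloor(n-p)/10\rfloor$. Ky Fan's principle, applied to this vector and $\mathbf e_1,\dots,\mathbf e_{p-1}$, gives

$$
\sum_{i\le p}\lambda_i(\mathbf S)\ge N+\tfrac12+9.5(p-1)\ge\frac{n-5}{10}.
$$

Thus $\epsilon_k\le105p/(n-5)\le120p/n$.

For (b), the upper bound follows from $\mathrm{OPT}_N(\mathbf S)\ge N+\frac12$. For the lower bound, let $\mathbf S\succeq0$ be arbitrary. The first greedy step gives $S^{(1)}_{11}\ge\max_jS_{jj}$, and later steps do not decrease this entry. Every principal submatrix of order $N$ has largest eigenvalue at most its trace, which is at most $N\max_jS_{jj}$.

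## Appendix: Proof of Proposition 7

Let $N=\lfloor n/20\rfloor$. Then $N\ge6$, $N\ge n/24$ and $p+10N\le n$. Every real spectrum is realized by a real symmetric matrix with constant diagonal [13]. Choose such a matrix $\mathbf B$ with eigenvalues $\mu_1/24,\dots,\mu_N/24$. Its diagonal entries are at most $n/(24N)\le1$.

Apply Proposition 5 with $\delta=\frac1{48}$, and map the ball by $\mathbf S\mapsto24\mathbf S+\mathbf I$. All iterates are then within $\frac12$ of $217\mathbf I\oplus(24\mathbf B+\mathbf I)$. This gives positive definiteness and the bound on $S^{(k)}_{ii}$.

For $i>N$ we have $\mu_i\le n/N\le24$. So the matrix $217\mathbf I\oplus(24\mathbf B+\mathbf I)$ is within $217$ of $\operatorname{diag}(\mu_{N+1},\dots,\mu_n)\oplus24\mathbf B$, whose eigenvalues are $\mu_1,\dots,\mu_n$. Weyl's inequality completes the proof.
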